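# Near-Optimal Nash Regret in Monotone Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an equilibrium of a large population is costly when every candidate policy has to be deployed. We consider episodic *Mean-Field Games* (MFGs) with Lipschitz, Lasry–Lions monotone rewards. The dynamics and rewards are *unknown*, no model class is given, and the learner observes one agent per episode. Performance is measured by the *Nash regret*, the total exploitability of the deployed policies. Its optimal growth over $T$ episodes was known only to lie between $\sqrt T$ and $\tilde O(T^{11/12})$. We propose an optimistic algorithm, MF-NOC, with Nash regret $T^{1/2+o(1)}$, which determines the exponent. We also show that the $o(1)$ cannot be replaced by logarithms and a polynomial in the size $d$ of the game. For $\log^3T\le d\le T^{c}$, the minimax Nash regret is
$$\sqrt T\,\exp\Big(\Theta\big(\sqrt{\log T\,\log d}\,\big)\Big).$$

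## 1 Introduction

Mean-Field Games (Lasry & Lions, 2007; Huang et al., 2006) describe many small, self-interested agents that interact through their distribution. They are used to model traffic, crowds and energy demand. The standard structural condition is *monotonicity*, which says that a choice becomes less attractive, in aggregate, as more agents make it.

Consider a navigation service that recommends routes every day without knowing how congestion affects travel times. It learns only from the routes that drivers take. Each recommendation should also be close to an equilibrium, since drivers otherwise gain by ignoring it. Exploration is therefore harder than in single-agent Reinforcement Learning (RL): sending agents to an untried action changes the rewards of the other actions. Averaging iterates does not help, because the learner pays for every policy it deploys. In this work, we determine how large this total payment must be.

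**Related work.** Fictitious play and mirror descent converge in monotone MFGs with known models (Perrin et al., 2020; Pérolat et al., 2022). Guo & Laurière (2026) give a recent overview. The closest work is Hu & Zhang (2024), who study Nash regret in unknown monotone games with $N$ agents. They obtain $\tilde O(T^{11/12}+TN^{-1/6})$, and $\tilde O(T^{3/4}+TN^{-1/2})$ under strong monotonicity. To our knowledge, these are the best existing bounds.

A second line of work is model-based. Pásztor et al. (2023) bound the regret of optimistic learning in cooperative mean-field control. Huang, Yardim & He (2024) and Huang, He & Krause (2024) bound the number of samples needed to output an equilibrium, given a model class and an agent that can deviate from the population. They do not charge for the policies used during exploration. Their bounds also scale with the log-size of the class, which is exponential for general Lipschitz models.

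Our proofs use several existing techniques. We control the error in the flow by on-policy model uncertainty, as Pásztor et al. (2023) do in Wasserstein distance, and we use the doubling epochs of Jaksch et al. (2010). The inner solver combines cutting planes for monotone operators (Nemirovski et al., 2010), cuts at inexact proximal points (Solodov & Svaiter, 1999), and recursive regularization (Allen-Zhu, 2018; Chen & Luo, 2024). The lower bound uses the hidden-direction construction of Nemirovski (1994).

**Main contributions.** We design the *Mean-Field Nested Optimistic Cuts* (MF-NOC) algorithm and prove that its Nash regret is $T^{1/2+o(1)}$ under monotonicity and Lipschitz continuity alone. The main new step is a recursion in which accurate, and hence long, measurements are taken only near equilibrium. We then prove a lower bound that matches the excess over $\sqrt T$, up to the constant in its exponent. Finally, for $N$ agents we obtain $T^{o(1)}(\sqrt T+T/\sqrt N)$, which improves both exponents in the earlier bound for monotone games.

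## 2 Problem Statement

We consider episodes of length $H$ with $S$ states and $A\ge2$ actions. Let $\mathcal I$ be the set of step-state-action triples $i=(h,s,a)$, and let $d=|\mathcal I|=SAH$. The number of episodes is $T\ge2$. Functions such as $\sqrt y$, $1/y$ and $\log y$ act coordinatewise. The symbols $c$ and $C$ denote positive absolute constants.

**System Dynamics.** An agent at $i\in\mathcal I$ draws its next state from an unknown law $P_i$. As usual for monotone MFGs, this law does not depend on the population. We treat the unknown initial distribution as the transition law $P_0$ of an extra index $0$, visited once per episode.

**Mean-field Flow.** A Markov policy $\pi$ induces the normalized flow
$$\mu^\pi(h,s,a)=\tfrac1H\,\mathbb P^\pi[s_h=s,\ a_h=a].$$
It belongs to the set $\mathcal M$ of probability vectors on $\mathcal I$ that give mass $1/H$ to each step. Mean rewards are given by an unknown map $r:\mathcal M\to[0,1]^d$.

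In episode $t$, the learner chooses $\pi_t$ and the whole population follows it. The learner observes the trajectory and rewards of one agent. The reward at $i$ lies in $[0,1]$. Its mean, given the earlier episodes and the visit to $i$, is $r_i(\mu^{\pi_t})$. The flow is not observed.

**Performance metric.** The exploitability of a policy and the Nash regret are
$$\mathrm{Expl}(\pi)=H\max_{\pi'}\langle r(\mu^\pi),\mu^{\pi'}-\mu^\pi\rangle,\qquad R_T=\sum_{t=1}^T\mathrm{Expl}(\pi_t).$$

**Assumption 1 (Monotonicity).** For all $x,y\in\mathcal M$, $\langle r(x)-r(y),x-y\rangle\le0$.

**Assumption 2 (Lipschitz continuity).** For a known $L\ge1$ and all $x,y\in\mathcal M$, $\|r(x)-r(y)\|_\infty\le L\|x-y\|_1$.

**Remark 1.** Constant maps $r$ satisfy both assumptions. The problem therefore contains stochastic bandits, and its minimax Nash regret is $\Omega(\sqrt T)$.

## 3 The MF-NOC Algorithm

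MF-NOC works in epochs. In each epoch it fixes an optimistic model of the dynamics and solves the resulting game from reward measurements. We use the Hellinger distance, a local norm, and an *anchor* at $z$:
$$D(x,y)=\|\sqrt x-\sqrt y\|_2,\qquad \|e\|_y=\max_i\sqrt{y_i}\,|e_i|,\qquad B_z(y)=\log y-\log z .$$
Fix a large absolute constant $C_1$, and then a large absolute constant $C_0$. The parameters are
$$\omega=2\log(dT^2)+4,\qquad q=\lceil C_0Ld^2\omega\rceil,\qquad k=4+\Big\lfloor\sqrt{\log T/\log q}\Big\rfloor,$$
$$\rho=q^k,\qquad \beta=T^{-1/2},\qquad \lambda_j=\beta\rho^{j-1}\quad(0\le j\le k).$$
They satisfy
$$q^4\le\rho\le q^4e^{\sqrt{\log T\log q}},\qquad \lambda_k\ge q\ge\max\{6L\sqrt d,\ 24d,\ \omega,\ k+1\}. \tag{1}$$

**Statistical Model.** At the start of an epoch, let $V(i)$ be the number of past visits to $i\in\mathcal I\cup\{0\}$, or $1$ if there were none. Let $\hat P_i$ be the empirical transition law, mixed with weight $1/T$ on the uniform law. It is uniform if $i$ is unvisited. The bonus is
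$$b(i)=\min\Big\{2,\sqrt{C_1S\omega/V(i)}\Big\}.$$

Write $x^\pi$ for the flow of $\pi$ under $\hat P$. These flows form a polytope $\hat X$. Define
$$X=(1-\tfrac1T)\hat X+\tfrac1T x^{\mathrm{unif}},\qquad F(x)=\mathbf 1-\frac{r(x)+Hb}{3H},\qquad \mathrm{Gap}(y)=\max_{x\in X}\langle F(y),y-x\rangle,$$
where $x^{\mathrm{unif}}$ is the flow of the uniform policy and the vector $b$ is restricted to $\mathcal I$. Every point of $X$ has all coordinates at least $1/(dT^2)$. The cost $F$ takes values in $[0,1]^d$ and is $L$-Lipschitz. It is *monotone*: $\langle F(x)-F(y),x-y\rangle\ge0$.

**Measurements.** A measurement $(y,\varepsilon)$, with $y\in X$, returns a vector $\hat F\in[0,1]^d$. The answer is *valid* if $\|\hat F-F(y)\|_y\le\varepsilon$.

If $\varepsilon\ge1$, we return $0$ and use no episodes. Otherwise, we deploy the policy $\pi_h(a|s)\propto y(h,s,a)$, which has $x^\pi=y$, for $\lceil q^2/\varepsilon^2\rceil$ episodes. We return $\mathbf 1-(\hat r+Hb)/(3H)$. Here $\hat r$ contains the average rewards seen in these episodes, with $0$ at unvisited triples.

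**Algorithm.** For a map $\Psi:X\to\mathbb R^d$, we call $y\in X$ an *$\eta$-solution* of $\Psi$ if some $e$ with $\|e\|_y\le\eta$ satisfies
$$\langle\Psi(y)+e,\;x-y\rangle\ge0\qquad\text{for all }x\in X.$$
A *solution* is a $0$-solution. Every continuous map has one, by the Hartman–Stampacchia theorem.

> **Algorithm 1: MF-NOC.** Repeat until $T$ episodes have been played.
> 1. Start an epoch and compute $V,\hat P,b,X$.
> 2. Run $\mathrm{Solve}_0(y\mapsto-\beta/y,\ z,\ 2)$ with any $z\in X$. Then keep deploying the policy of the returned point.
> 3. Interrupt step 2 after the first episode in which some index $i$ reaches $V(i)$ visits within the epoch.

The subroutine receives a known map $G$, a point $z$, and a bound $w$ on the distance from $z$ to the solution of $F+G$.

> **Algorithm 2: $\mathrm{Solve}_j(G,z,w)$.** Write $\lambda=\lambda_j$.
> 1. If $j=k$, measure $(z,\lambda w)$ to get $\hat F$, and return the solution of $y\mapsto\hat F+G(y)$.
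> 2. Set $\Lambda=\rho^{10}\lambda$, $\ \eta=2\rho^2\lambda w$, $\ \varepsilon=\lambda w/\rho^3$, $\ \tau=\lambda w^2/\rho^5$, and $K_1=\{x\in X:D(x,z)\le w\}$.
> 3. For $l=1,\dots,q-1$, while $K_l$ is nonempty:
>    - let $c_l$ be the centroid of $K_l$, and let $G_l(y)=G(y)+\Lambda B_{c_l}(y)-\eta y^{-1/2}$;
>    - compute $y_l=\mathrm{Solve}_{j+1}(G_l,c_l,qw)$;
>    - measure $(y_l,\varepsilon)$ to get $\hat F_l$, and set $g_l=\hat F_l-\varepsilon y_l^{-1/2}+G(y_l)$;
>    - set $K_{l+1}=\{x\in K_l:\langle g_l,c_l-x\rangle>0\}$.
> 4. Choose $z'\in K_1$ such that, for every executed $l$,
> $$\langle g_l,c_l-z'\rangle\ge\tfrac\lambda2D(y_l,z')^2-\tau. \tag{2}$$
> If there is no such point, take $z'=z$.
> 5. Return $\mathrm{Solve}_{j+1}(G+\rho\lambda B_{z'},\ z',\ w/\rho)$.

The sets $K_l$ are convex because $D^2$ is convex. Centroids and volumes are taken in the affine hull of $X$.

**Remark 2.** An ordinary cutting-plane method would measure at $c_l$, which may be far from equilibrium. Step 3 first solves a better-conditioned problem to a coarser accuracy. The resulting point $y_l$ is cheap to deploy, and a measurement there still gives a cut through $c_l$. Our focus is statistical, and we do not analyze computation.

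## 4 Theoretical Analysis

We state the results here and prove them in the appendices. Let $Q=3dL\log T$.

**General Regret Bound.**

**Theorem 1.** *Under Assumptions 1 and 2, MF-NOC satisfies*
$$\mathbb E R_T\le H\sqrt T\,\exp\big(C\sqrt{\log T\,\log Q}\big).$$

For a game of fixed size, this is $T^{1/2+o(1)}$, so the optimal exponent is $1/2$ by Remark 1. The bound is also at most $HQ^{O(1/\gamma)}T^{1/2+\gamma}$ for every $\gamma>0$.

The main step is Proposition 1. It shows that an epoch makes at most $2\rho$ measurements, and that each measurement $(y,\varepsilon)$ satisfies
$$\mathrm{Gap}(y)\le3d\beta+\rho^{32}\varepsilon^2/\beta. \tag{3}$$
A measurement lasts about $q^2/\varepsilon^2$ episodes. Its cost beyond $3d\beta$ per episode is therefore bounded independently of $\varepsilon$.

**Lower Bound.** The excess over $\sqrt T$ is necessary, even with one state and one step.

**Theorem 2.** *There are absolute constants $c\in(0,1)$ and $T_0$ with the following property. Let $T\ge T_0$ and $\log^3T\le d\le T^c$. For every algorithm, there is a game with $S=H=L=1$, $A=d$ and Bernoulli rewards that satisfies Assumptions 1 and 2, and in which*
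$$\mathbb ER_T\ge\sqrt T\,\exp\big(c\sqrt{\log T\,\log d}\big).$$

In this range, the minimax value of $\mathbb ER_T/H$ over games with $SAH\le d$ and $L=1$ is thus $\sqrt T\exp(\Theta(\sqrt{\log T\log d}))$. Taking $d=\lceil\log^3T\rceil$ rules out every bound of the form $\mathrm{poly}(d,\log T)\sqrt T$. Taking $\log d\approx(c/2a)^2\log T$ shows that a bound $O(d^aT^{1/2+\gamma})$ with $a\ge1$ requires $a\ge c^2/(4\gamma)$.

The hard game arranges its actions in levels that carry smaller and smaller fractions of the population. Exploitability is sensitive to a profitable action even when almost nobody plays it. The learner must therefore balance the next level while it measures the current one, and each step of progress gives the next level a fresh problem.

**Bounds for Finite Populations.** Suppose that $N$ agents move independently according to $P$. Their mean rewards are $r(\hat\mu)$, where $\hat\mu$ is their empirical flow and rewards at step $h$ depend only on step $h$ of the flow. Let $R_T^N$ be the sum over episodes of the largest gain from a unilateral deviation.

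**Corollary 1.** *Under Assumptions 1 and 2, MF-NOC with periodic restarts, observing a single agent, satisfies*
$$\mathbb ER^N_T\le H\big(\sqrt T+T/\sqrt N\big)\exp\big(C\sqrt{\log T\,\log Q}\big).$$

## 5 Conclusion

We showed that monotone Mean-Field Games with unknown dynamics and rewards can be learned on-policy with Nash regret $T^{1/2+o(1)}$. We also identified a cost, absent from single-agent RL, that excludes $\mathrm{poly}(d,\log T)\sqrt T$ bounds. Our constants are large, and the results are asymptotic in character. Three questions remain open: 1) the best constant in the exponent, 2) whether a polylogarithmic excess suffices for fixed $d$, and 3) whether practical first-order methods can approach these rates.

## A Preliminaries on the Hellinger Distance

We use the following standard facts. The metric $D$ is at most $\sqrt2$ and does not increase under Markov kernels. Its square is jointly convex. Moreover, $\|x-y\|_1\le2D(x,y)$ and $D(x,y)^2\le\mathrm{KL}(x\|y)$.

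We call a map $G$ *$\lambda$-strong* if $\langle G(x)-G(y),x-y\rangle\ge\lambda D(x,y)^2$ on $X$.

**Lemma 1.** *Parts (a)–(c) hold for all probability vectors, and parts (d)–(f) hold on $X$.*

- (a) *If $\|e\|_\infty\le1$, then $\|e\|_x\le\|e\|_y+D(x,y)$.*
- (b) $|\langle e,y-x\rangle|\le\sqrt d\,(\|e\|_x+\|e\|_y)D(x,y)$.
- (c) *If $e\ge0$, then $\langle e,y-x\rangle\le2\sqrt d\,\|e\|_yD(x,y)$.*
- (d) $\|B_z(y)\|_y\le\omega D(y,z)$.
- (e) $\langle B_z(y),y-x\rangle\ge D(y,z)^2+D(x,y)^2-\omega D(x,z)^2$.
- (f) *The maps $B_z$ and $-1/y$ are $1$-strong, and $-y^{-1/2}$ is monotone.*

*Proof.* Parts (a) and (b) follow from $|\sqrt{x_i}-\sqrt{y_i}|\le D(x,y)$, the factorization of $y_i-x_i$, and Cauchy–Schwarz. For (c), use $(y_i-x_i)_+\le2\sqrt{y_i}\,|\sqrt{y_i}-\sqrt{x_i}|$.

For (d), we claim that
$$\sqrt{y_i}\,|\log(y_i/z_i)|\le\tfrac\omega2|\sqrt{y_i}-\sqrt{z_i}|.$$
If $y_i\le z_i$, this follows from $\log t\le t-1$ with $t=\sqrt{z_i/y_i}$. Otherwise, split $\sqrt{y_i}=\sqrt{z_i}+(\sqrt{y_i}-\sqrt{z_i})$. The first part contributes at most $2(\sqrt{y_i}-\sqrt{z_i})$. For the second, use $\log(y_i/z_i)\le\log(dT^2)$.

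Applying the claim in both orders gives $\mathrm{KL}(x\|z)\le\langle\log x-\log z,x-z\rangle\le\omega D(x,z)^2$. Part (e) now follows from
$$\langle B_z(y),y-x\rangle=\mathrm{KL}(y\|z)+\mathrm{KL}(x\|y)-\mathrm{KL}(x\|z).$$

For (f), the first two pairings equal $\mathrm{KL}(x\|y)+\mathrm{KL}(y\|x)$ and $\sum_i(x_i-y_i)^2/(x_iy_i)$. Both are at least $D(x,y)^2$. The last map is increasing in each coordinate. ∎

## B Regret Bound Proof

### B.1 Barriers and anchors

**Lemma 2.** *If $y$ is an $R$-solution of $F(y)-\beta/y$, then $\mathrm{Gap}(y)\le2d\beta+R^2/\beta$.*

*Proof.* Let $e$ be the associated error vector. For $x\in X$,
$$\langle F(y),y-x\rangle\le\langle\beta/y-e,\;y-x\rangle\le d\beta+R\sqrt d+\sum_ix_i\Big(\frac R{\sqrt{y_i}}-\frac\beta{y_i}\Big).$$
Each bracket is at most $R^2/(4\beta)$, and $R\sqrt d\le d\beta+R^2/(4\beta)$. ∎

**Lemma 3.** *Let $\Psi$ be monotone with solution $x^*$. Let $x'$ be a solution of $\Psi+\Lambda B_z-\eta y^{-1/2}$, where $\Lambda>0$ and $\eta\ge0$. Then*
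$$D(x',z)^2\le\omega D(x^*,z)^2+d\eta^2/\Lambda^2 .$$

*Proof.* Monotonicity gives $\langle\Psi(x'),x'-x^*\rangle\ge0$. Test the inequality defining $x'$ at $x^*$, and use Lemma 1(c):
$$\Lambda\langle B_z(x'),x'-x^*\rangle\le2\eta\sqrt d\,D(x',x^*).$$
Now apply Lemma 1(e) and the inequality $2ab-b^2\le a^2$. ∎

### B.2 Analysis of the recursion

We call $\mathrm{Solve}_j(G,z,w)$ *admissible* if the following hold.

- **(P1)** $G$ is continuous and $\lambda_j$-strong.
- **(P2)** The solution $x^*$ of $F+G$, which is unique by (P1), satisfies $D(x^*,z)\le w$.
- **(P3)** $\|G(y)+\beta/y\|_y\le3^j\rho^{10}\lambda_j\,(w+D(y,z))$ for all $y\in X$.
- **(P4)** $\lambda_jw\ge2\beta/\rho$.

Note that $3^j\rho^{10}\le\rho^{11}$.

**Lemma 4.** *Suppose all answers are valid. An admissible call returns a $(k-j+1)q^2\lambda_jw$-solution $y$ of $F+G$ with $D(y,z)\le qw$. All its recursive calls are admissible, and all its measurements satisfy (3).*

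*Proof.* We use downward induction on $j$ and write $\lambda=\lambda_j$.

**Step 1: The case $j=k$.** By Lemma 1(a), for all $x,x'\in X$,
$$\|\hat F-F(x')\|_x\le\lambda w+D(x,z)+2LD(x',z). \tag{4}$$
Put $\Delta=D(y,x^*)$. Add the inequalities defining $y$ and $x^*$. Then use Lemma 1(b) and (4):
$$\lambda\Delta^2\le\langle F(x^*)-\hat F,y-x^*\rangle\le\sqrt d\,\Delta\,(2\lambda w+\Delta+2w+4Lw).$$
Since $\lambda\ge6L\sqrt d$, this gives $\Delta\le4\sqrt d\,w$. Hence $D(y,z)\le5\sqrt d\,w\le qw$. By (4), $\|\hat F-F(y)\|_y\le4\lambda w$, so $y$ is a $q^2\lambda w$-solution.

The only measurement is $(z,\varepsilon)$ with $\varepsilon=\lambda w$. By (P2) and (P3), $x^*$ is a $2\rho^{11}\varepsilon$-solution of $F-\beta/y$. Also,
$$|\mathrm{Gap}(z)-\mathrm{Gap}(x^*)|\le(2L+1)\|z-x^*\|_1\le6Lw\le\varepsilon\le\beta+\varepsilon^2/\beta.$$
Lemma 2 now gives (3).

**Step 2: The points $y_l$.** Let $j<k$, and consider the call that produces $y_l$. Property (P1) holds by Lemma 1(f), and (P4) is clear. Since $D(x^*,c_l)\le2w$, Lemma 3 places the solution of $F+G_l$ within $\sqrt{4\omega+1}\,w\le qw$ of $c_l$. This is (P2). For (P3),
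$$\begin{aligned}\|G_l(y)+\beta/y\|_y&\le3^j\rho^{10}\lambda\,(2w+D(y,c_l))+\Lambda\omega D(y,c_l)+\eta\\&\le3^{j+1}\rho^{10}\lambda_{j+1}(qw+D(y,c_l)).\end{aligned}$$

The call is therefore admissible. By induction, $D(y_l,c_l)\le q^2w$. Moreover, $y_l$ is an $\eta/2$-solution of $F+G_l$, because $kq^3\rho\lambda w\le\rho^2\lambda w$. By the last display, it is an $R$-solution of $F-\beta/y$ with
$$R\le\rho^2\lambda w+2q^2\rho^{12}\lambda w\le\rho^{13}\lambda w=\rho^{16}\varepsilon .$$
Lemma 2 gives (3) for the measurement $(y_l,\varepsilon)$.

**Step 3: The point $x^*$ satisfies (2).** Validity means that $g_l=(F+G)(y_l)-e'$ with $0\le e'\le2\varepsilon y_l^{-1/2}$. By (P1) and Lemma 1(c),
$$\langle g_l,y_l-x^*\rangle\ge\lambda D(y_l,x^*)^2-4\varepsilon\sqrt d\,D(y_l,x^*)\ge\tfrac\lambda2D(y_l,x^*)^2-8d\varepsilon^2/\lambda .$$

Let $e$ be the error vector of $y_l$ as an $\eta/2$-solution of $F+G_l$. The vector $e''=\eta y_l^{-1/2}-e-e'$ is nonnegative, and $\|e''\|_{y_l}\le2\eta$. We have
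$$g_l=\big[(F+G_l)(y_l)+e\big]-\Lambda B_{c_l}(y_l)+e''.$$
The bracket pairs nonnegatively with $c_l-y_l$. By Lemma 1(c) and (e),
$$\langle g_l,c_l-y_l\rangle\ge\Lambda D(y_l,c_l)^2-4\eta\sqrt d\,D(y_l,c_l)\ge-4d\eta^2/\Lambda .$$
The two error terms sum to $24d\lambda w^2/\rho^6\le\tau$. So $x^*$ satisfies (2), and a feasible $z'$ exists.

**Step 4: The point $z'$ is close to $x^*$.** Suppose that $D(z',x^*)>w/\rho^2$. Let $\bar x=(z'+x^*)/2\in K_1$. Average (2) over $z'$ and $x^*$, and use the triangle inequality:
$$\langle g_l,c_l-\bar x\rangle\ge\tfrac\lambda8D(z',x^*)^2-\tau>\tau .$$
The lower bound on coordinates, together with (P3) and (P4), gives
$$\|g_l\|_\infty\le dT^2(2+\rho^{12}\lambda w)\le dT^2\rho^{13}\lambda w/\beta.$$
Every $x\in K_1$ has $\|x-\bar x\|_1\le4w$. With $\theta=\beta/(4dT^2\rho^{18})$, the set $\bar x+\theta(K_1-\bar x)$ therefore survives all cuts. The loop then runs in full, and $\mathrm{vol}(K_q)\ge\theta^d\,\mathrm{vol}(K_1)$.

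A halfspace whose boundary contains the centroid of a convex body holds at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). Hence $\mathrm{vol}(K_q)\le e^{-(q-1)/3}\mathrm{vol}(K_1)$. But by (1), for large $C_0$,
$$d\log(1/\theta)\le20d\omega+90d\log q<(q-1)/3 .$$
This is a contradiction, so $D(z',x^*)\le w/\rho^2$.

**Step 5: The last call.** Properties (P1) and (P4) are immediate. Property (P2) follows from Step 4 and Lemma 3 with $\eta=0$. For (P3), the relevant norm is at most
$$3^j\rho^{10}\lambda\,(2w+D(y,z'))+\rho\lambda\omega D(y,z')\le3^{j+1}\rho^{10}\lambda_{j+1}(w/\rho+D(y,z')).$$

By induction, the returned point satisfies $D(y,z')\le qw/\rho$, so $D(y,z)\le2w$. It is a $(k-j)q^2\lambda w$-solution of $F+G+\rho\lambda B_{z'}$. By Lemma 1(d), $\|\rho\lambda B_{z'}(y)\|_y\le q^2\lambda w$. Absorbing this term into the error vector completes the induction. ∎

**Proposition 1.** *An epoch makes at most $2\rho$ measurements, all with $\varepsilon\ge2\beta/\rho^4$. Each satisfies (3) if the earlier answers are valid. If the solver finishes with valid answers, its output has $\mathrm{Gap}(y)\le3d\beta$.*

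*Proof.* The number $m_j$ of measurements in a call at level $j$ obeys $m_k=1$ and $m_j+1\le q(m_{j+1}+1)$. So $m_0\le2\rho$. The product $\lambda_jw$ never decreases along the recursion, which gives the bound on $\varepsilon$.

The initial call is admissible. Any valid sequence of answers can be continued with exact answers, so Lemma 4 also applies to an unfinished run. The output is a $2q^3\beta/\rho$-solution of $F-\beta/y$, and hence a $\beta$-solution. Lemma 2 bounds its gap. ∎

### B.3 Proof of Theorem 1

For a policy $\pi$, let $p(i)$ be the probability of visiting $i$. Thus $p(0)=1$ and $p(i)=H\mu^\pi(i)$ for $i\in\mathcal I$. Define the on-policy uncertainty by
$$U(\pi)^2=\sum_{i\in\mathcal I\cup\{0\}}p(i)\,b(i)^2.$$

With probability at least $1-1/T$, both of the following events hold.

- **(E1)** In every epoch, $D(\hat P_i,P_i)\le b(i)$ for all $i$.
- **(E2)** Consider a completed measurement with policy $\pi$ and $n\ge1$ episodes. Let $v(i)$ be its number of visits to $i$, or $1$ if there are none. Then $np(i)\le C\omega v(i)$ for all $i$, and $|\hat r_i-r_i(\mu^\pi)|\le\sqrt{C\omega/v(i)}$ for $i\in\mathcal I$.

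For (E1), the method of types gives $\mathbb P[\mathrm{KL}(\text{empirical}\,\|\,P_i)>t]\le(v+1)^Se^{-vt}$ for $v$ samples. The smoothing changes $D$ by at most $\sqrt{2/T}$. Event (E2) follows from the multiplicative Chernoff and Azuma–Hoeffding inequalities. In both cases, take a union bound over indices, sample counts and starting times.

**Lemma 5.** *On (E1), every policy $\pi$ with $y=x^\pi\in X$ satisfies*
$$D(\mu^\pi,y)\le\sqrt H\,U(\pi),\qquad \mathrm{Expl}(\pi)\le3H^2\big(\mathrm{Gap}(y)+1/T\big)+12LH^3U(\pi).$$

*Proof.* Let $\Delta_h$ be the Hellinger distance between the step-$h$ state-action laws under $P$ and $\hat P$. The triangle inequality, contraction and joint convexity give
$$\Delta_1\le b(0),\qquad \Delta_{h+1}\le\Delta_h+\Big(\sum_{i\text{ at step }h}p(i)b(i)^2\Big)^{1/2}.$$
By Cauchy–Schwarz, $\Delta_h\le\sqrt H\,U(\pi)$. Averaging $\Delta_h^2$ over $h$ proves the first claim.

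The same recursion in total variation, with expectations under $\hat P$, gives for every $\pi'$
$$\langle r(y),\mu^{\pi'}-x^{\pi'}\rangle\le b(0)+H\langle b,x^{\pi'}\rangle .$$
Combining this with Assumption 2 and $b\le2$,
$$\frac{\mathrm{Expl}(\pi)}H\le\max_{x\in\hat X}\langle r(y)+Hb,x-y\rangle+b(0)+H\langle b,\mu^\pi\rangle+(3L+2H)\|\mu^\pi-y\|_1 .$$
The maximum is at most $3H(\mathrm{Gap}(y)+1/T)$. The next two terms sum to at most $\sqrt{H+1}\,U(\pi)$. The first claim bounds the last term. ∎

**Lemma 6.** *On (E1) and (E2), every completed measurement is valid. When $\varepsilon<1$, its error is at most $\varepsilon/2$.*

*Proof.* The case $\varepsilon\ge1$ is trivial. Otherwise, the measurement lies within one epoch, so $v(i)\le V(i)$. By (E2), $p(i)b(i)^2\le CS\omega^2/n$. Lemma 5 then gives $D(\mu^\pi,y)\le Cd\omega/\sqrt n$. Event (E2) also gives $\|\hat r-r(\mu^\pi)\|_{\mu^\pi}\le C\omega/\sqrt n$. By Lemma 1(a),
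$$\|\hat r-r(y)\|_y\le\|\hat r-r(\mu^\pi)\|_{\mu^\pi}+(1+2L)D(\mu^\pi,y)\le CLd\omega/\sqrt n .$$
Since $n\ge q^2/\varepsilon^2$, this is at most $\varepsilon/2$ for large $C_0$. ∎

*Proof of Theorem 1.* Each completed epoch doubles a visit count or raises it from zero. There are therefore at most $Cd\omega$ epochs.

Within an epoch, index $i$ is visited at most $V(i)$ times. Its visits contribute at most $C_1S\omega$ to the sum of $b(i)^2$ over visited indices. Taking expectations and applying Cauchy–Schwarz,
$$\mathbb E\sum_tU(\pi_t)\le\Big(T\,\mathbb E\sum_tU(\pi_t)^2\Big)^{1/2}\le Cd^{3/2}\omega\sqrt T .$$

A measurement uses at most $2q^2/\varepsilon^2$ episodes. On (E1) and (E2), Proposition 1 and Lemma 6 give
$$\sum_t\mathrm{Gap}(x^{\pi_t})\le3d\beta T+Cd\omega\cdot4q^2\rho^{33}/\beta .$$
The complementary event adds at most $H$ to the expected regret. Lemma 5 and (1) now yield
$$\mathbb ER_T\le q^{C}\exp\big(33\sqrt{\log T\log q}\big)\sqrt T .$$
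We have $\log q\le C\log Q$. If $Q\le T$, then $\log Q\le\sqrt{\log T\log Q}$, and the theorem follows. If $Q>T$, it follows from $R_T\le HT$. ∎

### B.4 Proof of Corollary 1

We may assume that $Q\le T$, since the claim is otherwise trivial. If all agents but one follow $\pi$, then
$$\mathbb E\|\hat\mu-\mu^\pi\|_1\le\sqrt{d/N}+2/N .$$
When all agents follow $\pi$, the same bound holds conditionally on one agent's trajectory. Put $\zeta=3L\sqrt{d/N}$. The observed reward means are within $\zeta$ of $r(\mu^\pi)$, and the $N$-agent exploitability is at most $\mathrm{Expl}(\pi)+2H\zeta$.

By Proposition 1 and the slack in Lemma 6, the proof of Theorem 1 still applies if $\zeta\le\beta/\rho^4$. Let $\Gamma=\exp(C\sqrt{\log T\log Q})$ with $C$ large. For every horizon $2\le T'\le\min\{T,N/\Gamma\}$, this condition holds, and the expected sum of $\mathrm{Expl}(\pi_t)$ is at most $H\Gamma\sqrt{T'}$.

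Restart every $T'=\min\{T,\lfloor N/\Gamma\rfloor\}$ episodes. Then
$$\mathbb ER_T^N\le2H\Gamma T/\sqrt{T'}+2H\zeta T,$$
which has the claimed form. If $T'<2$, the bound $R^N_T\le HT$ suffices. ∎

## C Lower Bound Proof

Notation in this appendix is local, and $\|\cdot\|$ is the Euclidean norm. Since $S=H=1$, a policy is a distribution $x$ over $d$ actions. We construct a random game with Bernoulli rewards of mean $r=\frac12-f$. Then
$$\mathrm{Expl}(x)=\langle f(x),x\rangle-\min_af_a(x).$$

### C.1 Construction

**Parameters.** Let $m=\lfloor d^{1/20}\rfloor$ and $k=\lfloor c_1\sqrt{\log T/\log d}\rfloor$, where $c_1$ is a small absolute constant. Choose $c$ in Theorem 2 small enough that $k\ge300$. Set
$$K=k+2,\qquad M=m^k,\qquad \beta=\sqrt{M/T},\qquad \delta=\frac1{2m^2},\qquad J=\frac{16K}\delta,$$
$$b=\lceil10^6m^4\log T\rceil,\qquad \sigma=\frac1{4Km\sqrt{mb}} .$$
For $1\le j\le k+1$, let
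$$\mu_j=M^{-j},\qquad I_j=22K\beta^2/\mu_j,\qquad n_j=\lfloor10^{-3}/I_j\rfloor .$$
Finally, let
$$w=\frac{n_{k+1}}{2T},\qquad \ell_j=\sigma(2J)^{-2j}\ \ (0\le j\le k),\qquad \ell_{k+1}=w^2\sigma(2J)^{-2(k+1)} .$$

Since $d\ge\log^3T$, each of $K$, $J$, $1/\sigma$ and $2kmb+3$ is at most $d$ for large $T$. Also $TI_{k+1}\le d^{Ck^2}\le T^{Cc_1^2}$. For small $c_1$, it follows that
$$n_j\ge\frac{\mu_j}{44000K\beta^2},\qquad 0<w\le\tfrac12,\qquad \max\Big\{\frac1{\mu_{k+1}},\frac1w,\frac1{\ell_{k+1}}\Big\}\le d^{Ck^2}. \tag{5}$$

**Actions.** Each level $j\le k$ has $mb$ pairs of actions, arranged in $m$ blocks of $b$ pairs. Level $k+1$ has one pair. All remaining actions are *neutral* and have $f_a=0$.

Let $x_j^+$ and $x_j^-$ be the vectors of masses on the two sides of the pairs at level $j$. Define
$$\nu=\sum_{j=1}^{k+1}\frac{\|x_j^++x_j^-\|_1}{\mu_j},\qquad \xi_j=\frac{x_j^+-x_j^-}{\mu_j\ell_j},\qquad f_j^\pm=\frac\beta{\mu_j}\big(\sigma\nu\mathbf 1\pm(\xi_j-s_j)\big).$$
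It remains to define the signals $s_j=s_j(x)$.

**Hidden directions.** Consider the complete $m$-ary tree of depth $k$. Let $v$ be a node of depth $j-1<k$, with children $v1,\dots,vm$. Independently for each child $vi$, draw a unit vector $\theta_{vi}\in\mathbb R^{mb}$. It is supported on block $i$, where its entries are independent uniform signs divided by $\sqrt b$. Define
$$a_{vi}=\langle\theta_{vi},\xi_j\rangle/\delta,\qquad g_{vi}=-a_{vi}-i\ \ (i\le m),\qquad g_{v,m+1}=-(m+1).$$
Let $p_v$ maximize $\langle p,g_v\rangle-\|p\|^2/16$ over distributions on $\{1,\dots,m+1\}$. The optimality conditions give
$$p_{vi}>0\quad\Longrightarrow\quad g_{vi}\ge\max_{i'}g_{vi'}-\tfrac18 . \tag{6}$$

Put $t_v=\sum_{i\le m}p_{vi}\theta_{vi}$, so that $\|t_v\|\le1$. As a function of $\xi_j$, the map $-t_v$ is monotone, because it is the gradient of $\delta$ times the convex optimal value. It is $8/\delta$-Lipschitz, because $p_v$ is the projection of $8g_v$ onto the simplex.

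**Gates.** Set $\psi_{\mathrm{root}}=\nu$ and $\psi_{vi}=\max\{\psi_v,K\phi_{vi}\}$, where
$$\phi_{vi}=\max\Big\{\|\xi_j\|-6,\ \ 8|a_{vi}|-1,\ \ 4\max_{i'\ne i}(g_{vi'}+i)-1\Big\}.$$

At each depth, *at most one node has $\psi_v<K$*. Indeed, if $i'<i$ and $\phi_{vi'}<1$, then $g_{vi'}+i>3/4$, so $\phi_{vi}>1$. The claim follows by induction on the depth.

**Signals.** Let $[\cdot]$ denote clipping to $[0,1]$, and let $|v|$ be the depth of $v$. For each leaf $v$, independently draw a uniform sign $\zeta_v$ and a threshold $\tau_v$ uniform on $[k+\frac32,k+2]$. Define
$$\alpha_v=\big[\,|v|+2-\psi_v\big],\qquad \gamma_j=\Big[\frac{6-\|\xi_j\|}4\Big],$$
$$s_j=\gamma_j\sum_{|v|=j-1}\alpha_vt_v\ \ (j\le k),\qquad s_{k+1}=\sum_{|v|=k}\zeta_v\Big[\frac{\tau_v-\psi_v}w\Big].$$
Each sum has at most one nonzero term, so $\|s_j\|\le1$. All signals vanish when $\nu\ge K$.

### C.2 Properties of the game

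**Lemma 7.** *Every realization satisfies Assumptions 1 and 2 with $L=1$, and $r\in[\frac14,\frac34]^d$.*

*Proof.* Take two policies $x$ and $x'$. Put $\Delta_0=|\nu-\nu'|$, $\ \Delta_j=\|\xi_j-\xi_j'\|$, and $\Delta_{<j}=\max_{l<j}\Delta_l$. A node of depth $j-1$ satisfies $|\psi_v-\psi'_v|\le\frac J2\Delta_{<j}$. For $j\le k$, write
$$s_j-s_j'=\gamma_j\sum_v\alpha_v(t_v-t_v')+(\gamma_j-\gamma_j')\sum_v\alpha_vt_v'+\gamma_j'\sum_v(\alpha_v-\alpha_v')t_v' .$$
The first term pairs nonpositively with $\xi_j-\xi_j'$. The second has norm at most $\Delta_j/4$. The third has at most two nonzero summands, so its norm is at most $J\Delta_{<j}$. Hence
$$E_j:=\langle(\xi_j-s_j)-(\xi_j'-s_j'),\ \xi_j-\xi_j'\rangle\ge\tfrac12\Delta_j^2-J^2\sum_{l<j}\Delta_l^2 .$$
Similarly, $|s_{k+1}-s'_{k+1}|\le(J/w)\Delta_{<k+1}$, so $E_{k+1}\ge-(J/w)^2\sum_{l\le k}\Delta_l^2$. Since $J^2\sum_{t\ge1}(2J)^{-2t}\le\frac13$,
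$$\langle f(x)-f(x'),x-x'\rangle=\beta\Big(\sigma\Delta_0^2+\sum_{j=1}^{k+1}\ell_jE_j\Big)\ge\beta\sum_{l=0}^k\Big(\frac12-\frac13\Big)\ell_l\Delta_l^2\ge0 .$$

By the same decomposition and (5), both $\|f\|_\infty$ and the Lipschitz constant of $f$ are at most $d^{Ck^2}/\sqrt T$. This is at most $1/4$ for small $c_1$ and large $T$. ∎

We use three terms, each referring to a given policy $x$.

- A node $u$ of depth $j\ge1$ is *hit* if $\|\xi_j\|<7$ and $|a_u|>1/8$.
- A node $u$ is *open* if $\psi_u\le|u|+1$.
- Level $j$ is *unbalanced* if $\nu\le K$ and $\|\xi_j-s_j\|\ge1/(2m)$.

**Lemma 8.**

- (a) *If $\nu\ge1$, then $\mathrm{Expl}(x)\ge\beta\sigma/2$.*
- (b) *If level $j$ is unbalanced, then $\mathrm{Expl}(x)\ge\beta\sigma/\mu_j$.*
- (c) *If a node of depth $j-1<k$ is open and one of its children is not hit, then level $j$ is unbalanced.*

*Proof.* (a) Neutral actions exist, so
$$\mathrm{Expl}(x)\ge\langle f,x\rangle=\beta\Big(\sigma\nu^2+\sum_{j\ge1}\ell_j\langle\xi_j-s_j,\xi_j\rangle\Big)\ge\beta\Big(\sigma-\tfrac14\sum_{j\ge1}\ell_j\Big)\ge\frac{\beta\sigma}2 .$$

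(b) Some coordinate of $\xi_j-s_j$ has absolute value at least $2K\sigma$. One action in that pair has cost at most $-\beta K\sigma/\mu_j$. The neutral actions carry mass at least $1-\mu_1K\ge1/2$. So $\mathrm{Expl}(x)\ge\beta K\sigma/(2\mu_j)$.

(c) Let $v$ be the open node. Then $\nu\le\psi_v\le K$ and $\alpha_v=1$. If $\|\xi_j\|>2$, the claim follows from $\|s_j\|\le1$.

Otherwise $s_j=t_v$, and the child that is not hit has score $g_{vi}\ge-m-1/8$. By (6), $p_{v,m+1}=0$, and $a_{vi'}\le m$ whenever $p_{vi'}>0$. Therefore
$$\|t_v-\xi_j\|\ge\langle t_v,t_v-\xi_j\rangle\ge\|p_v\|^2-m\delta\ge\frac1{2m}.\qquad∎$$

**Lemma 9.** *Suppose a node $u$ of depth $j\ge1$ is not hit at $x$. Replacing $\theta_u$ by $0$ can change $f(x)$ only at level $j$, and only if $u$ is open.*

*Proof.* Write $u=vi$. If $\|\xi_j\|\ge7$, all signals at levels $j$ and deeper vanish in both games. The other signals do not involve $\theta_u$.

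Otherwise $|a_u|\le1/8$, so the term $8|a_u|-1$ is nonpositive in both games. For a sibling $vi'$, the term $4(g_{vi}+i')-1$ exceeds $1$ in both games if $i'>i$. It is negative in both if $i'<i$. Thus $\min\{\psi,K\}$ is unchanged at every node, and only $t_v$ can affect $f(x)$.

If $p_{vi}=0$ in both games, the two maximizers solve the same problem on the face $\{p_i=0\}$, and $t_v$ is unchanged. A change in $f(x)$ therefore requires $\gamma_j>0$, $\alpha_v>0$, and $p_{vi}>0$ in one of the games. Then (6) gives $\max_{i'\ne i}g_{vi'}\le-i+1/4$. So $\phi_u\le0$ and $\psi_u=\psi_v<j+1$. ∎

### C.3 Proof of Theorem 2

Fix an algorithm. Let $\mathbb P$ be the joint law of the hidden parameters, the algorithm's random seed, and the history.

We compare the game with modifications that differ from it, at a given $x$, only in one signal $s_j$. The modified signals also have norm at most $1$, and the modified reward means lie in $[\frac14,\frac34]$. A difference requires $\nu\le K$, so level $j$ carries mass at most $K\mu_j$. The $\chi^2$ and KL divergences between the two feedback laws are then at most
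$$\tfrac{16}3\,K\mu_j\,(2\beta/\mu_j)^2\le I_j . \tag{7}$$

**Step 1: Hitting a node takes time.** For a node $u$ of depth $j\ge1$, let $\mathcal B_u$ be the event that $u$ is first hit after being open in fewer than $n_j$ earlier episodes. Let $\mathbb P_0$ use the same parameter distribution, but generate feedback with $\theta_u$ replaced by $0$. Hits are still defined using the drawn $\theta_u$.

Under $\mathbb P_0$, the policies are independent of $\theta_u$. Hoeffding's inequality gives
$$\mathbb P_0[\mathcal B_u]\le2T\exp\big(-b\delta^2/6272\big)\le2T^{-38}.$$

Let $Z$ be the likelihood ratio of $\mathbb P$ to $\mathbb P_0$. Stop it just before the feedback of the first hit, or after the $n_j$-th open episode, or at time $T$, whichever comes first. By Lemma 9 and (7), $\mathbb E_0Z^2\le(1+I_j)^{n_j}\le2$. Cauchy–Schwarz gives $\mathbb P[\mathcal B_u]\le2T^{-19}$.

There are at most $2M\le2T$ nodes. With probability at least $3/4$, no event $\mathcal B_u$ occurs.

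**Step 2: Small regret opens every leaf.** Put $B=\sigma\sqrt{MT}/(44000K)$. By (5),
$$\frac{\beta\sigma T}2\ge B,\qquad n_j\frac{\beta\sigma}{\mu_{j+1}}\ge B\ \ (j\le k),\qquad n_{k+1}\frac{\beta\sigma}{\mu_{k+1}}\ge\frac BM . \tag{8}$$
We will show that $\mathbb ER_T\ge B/10$, so we may assume that $\mathbb ER_T<B/4$. Then, with probability at least $1/2$, we have $R_T<B$ and no $\mathcal B_u$ occurs. Consider this event.

By (8), some episode has exploitability below $\beta\sigma/2$. By Lemma 8, the root is open in that episode and all its children are hit.

Suppose a node of depth $1\le j<k$ is hit. Then it is open in at least $n_j$ episodes. By (8) and Lemma 8(b), level $j+1$ cannot be unbalanced in all of them. By Lemma 8(c), all children of the node are hit.

By induction, every leaf is hit. Hence every leaf is open in at least $n_k\ge n_{k+1}$ episodes.

**Step 3: Each leaf has a cost.** Fix a leaf $v$ and write $n=n_{k+1}$. Call an episode *full* if $\psi_v\le\tau_v-w$, and *partial* if $\tau_v-w<\psi_v<\tau_v$. Every episode in which $v$ is open is full. Let $t^*$ be the time of the $n$-th full episode. Step 2 gives $\mathbb P[t^*\le T]\ge1/2$.

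Now let $\mathbb P_0$ generate feedback with the term of $v$ deleted from $s_{k+1}$. Under $\mathbb P_0$, the history and the values of $\psi_v$ are independent of $(\tau_v,\zeta_v)$. The expected number of partial episodes is therefore at most $2wT=n$.

The feedback laws differ only in full and partial episodes. By (7) and the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P)$ up to time $\min\{t^*,T\}$ is at most $2nI_{k+1}\le0.002$. By Pinsker's inequality, the total variation distance is at most $1/30$.

Let $\mathcal W_v$ be the event that $t^*\le T$ and that $\zeta_v\xi_{k+1}\le0$ in at least half of the first $n$ full episodes. Under $\mathbb P_0$, the sign $\zeta_v$ is independent of these episodes, so $\mathbb P_0[\mathcal W_v]\ge\frac12\mathbb P_0[t^*\le T]$. Thus
$$\mathbb P[\mathcal W_v]\ge\tfrac12\big(\tfrac12-\tfrac1{30}\big)-\tfrac1{30}=\tfrac15 .$$

In a full episode, $s_{k+1}=\zeta_v$ and $\nu\le K$. On $\mathcal W_v$, level $k+1$ is therefore unbalanced in at least $n/2$ full episodes of $v$.

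**Combining the steps.** No episode is full for two different leaves. Summing over the $M$ leaves, Lemma 8(b) and (8) give
$$\mathbb ER_T\ge M\cdot\frac15\cdot\frac n2\cdot\frac{\beta\sigma}{\mu_{k+1}}\ge\frac B{10}.$$
For large $T$, we have $B/10\ge m^{k/2}d^{-3}\sqrt T$ and $m\ge d^{1/21}$. Since $k\ge300$,
$$\mathbb ER_T\ge d^{k/100}\sqrt T\ge\sqrt T\,\exp\Big(\tfrac{c_1}{200}\sqrt{\log T\,\log d}\Big).$$
Some realization of the hidden parameters attains this average. Decreasing $c$ if necessary completes the proof. ∎
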